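\documentclass[aps,prx,twocolumn]{revtex4-2}

\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{tcolorbox}
\usepackage{amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{hyperref}

\newcommand{\ketbra}[2]{\ensuremath{|#1\rangle\!\langle #2|}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\newtcolorbox[auto counter]{resultbox}[2][]{%
    colback=white, colframe=black!20, coltitle=black,
    title={Result~\thetcbcounter: #2}, label={#1}}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}

\begin{document}

\title{Shuffling the Deck:\\A Short Proof of the Variance Bound for Stacked LCUs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A stacked linear combination of unitaries (S-LCU) is a variational ansatz built from $l$ successive weighted sums of $k$ unitaries. For fermionic Gaussian unitaries on $n$ qubits, Khatri, Zohren and Matos showed that the variance of its loss is $\Omega(1/(nk^{3l}))$, using the Gram matrix of the commutant of a layer. We give an elementary proof of their bound, with the same constant and over the same range of parameters. Averaging over random signs deletes the interference between the $k^l$ paths through the stack and cannot increase the variance. The remaining terms are pairwise independent, so their variances add. These two steps apply to every initial state, observable and coefficient distribution, and to every compact unitary group containing $-I$. The variance for one fermionic Gaussian unitary then follows from a symmetry argument, so no commutant has to be computed.
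\end{abstract}

\maketitle

\section{Introduction}
A variational quantum algorithm can be trained from a random starting point only if its loss varies appreciably with the parameters. In a \emph{barren plateau} these variations are exponentially small in the number of qubits~\cite{mcclean2018}. For deep unitary circuits, their size is described by Lie-algebraic formulas~\cite{ragone2024,fontana2024}, and for fermionic Gaussian unitaries it is known for all states and observables~\cite{diaz2023}.

A linear combination of unitaries (LCU)~\cite{childs2012} enlarges a family of circuits, but adds interference terms to the loss. Khatri, Zohren and Matos bounded the variance for a single LCU by expanding the second moment and discarding the non-negative contribution of these terms~\cite{khatri2025}. Koutahi, Kananian and Jacobsen used related reasoning to bound the gradient variance of a single LCU with independent, zero-mean unitaries~\cite{koutahi2026}. Products of LCUs, called \emph{stacked LCUs} (S-LCUs), were proposed as an ansatz in Ref.~\cite{khatri2026}. The main theorem there is a variance bound of $\Omega(1/(nk^{3l}))$ for the free fermion case (FF-S-LCU). Its proof, the only one we know of, writes the average of four copies of a layer as a weighted sum of three projectors and expands the $l$-th power of that sum. It then checks the signs of the resulting terms against a Gram matrix, and takes the second-order commutant and the variance for one unitary from Ref.~\cite{diaz2023}.

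Here we prove the same theorem by removing the interference \emph{before} squaring the loss. What remains is a sum of pairwise independent random variables, one for each path through the stack. Two of the ingredients appear in the first-moment calculation of Ref.~\cite{khatri2026}: random phases cancel the cross terms, and the product along a path is Haar distributed. We observe that the cancellation can be carried out as a conditional expectation, and that any two of these products are independent. This is enough to control the variance. The tools are standard: symmetrisation by random signs, the law of total variance, and the argument for pairwise independence familiar from tabulation hashing~\cite{patrascu2012}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:landscape} derives the bound for a general compact group, and Section~\ref{sec:fermionic} applies it to fermionic Gaussian unitaries. Section~\ref{sec:discussion} examines the hypotheses. The two constants in the theorem are computed in the appendices.

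\section{The Stacked Model}\label{sec:model}
Let $k,l\geq1$ and $d:=2^n$. In the notation of Ref.~\cite{khatri2026}, an S-LCU on $n$ qubits is the operator
\begin{align}
    A := L_l\cdots L_1,\qquad L_j:=\sum_{i=1}^k a_i^jU_i^j,
\end{align}
where $a_i^j\geq0$ and $\sum_i a_i^j=1$ for each $j$. Given an initial state $\rho_0$ and a Hermitian observable $O$, the loss is the unnormalised expectation value
\begin{align}
    m:=\tr(A\rho_0A^\dagger O).
\end{align}
The $U_i^j$ are independent Haar-random elements of a compact group $\mathcal G$ of unitaries, and the coefficients are independent of them. We compare $m$ with the loss of one unitary,
\begin{align}
    f(U):=\tr(U\rho_0U^\dagger O),\qquad U\sim\mathrm{Haar}(\mathcal G).
\end{align}

A \emph{path} $p=(p_1,\dots,p_l)\in\{1,\dots,k\}^l$ selects one term from each layer. Multiplying out the layers gives $A=\sum_p w_pW_p$, where
\begin{align}
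    w_p:=a^l_{p_l}\cdots a^1_{p_1},\qquad
    W_p:=U^l_{p_l}\cdots U^1_{p_1}.
\end{align}

\section{The Loss Landscape, Path by Path}\label{sec:landscape}
In this section we assume only that $-I\in\mathcal G$. We use the law of total variance,
\begin{align}\label{eq:total}
    \var[X]=\var\big[E[X|Y]\big]+E\big[\var[X|Y]\big],
\end{align}
in which each term on the right is a lower bound for $\var[X]$. The coefficients are held fixed until the last step.

\subsection{Random Signs}
Multiply each $U_i^j$ by its own independent uniform sign $s_i^j\in\{\pm1\}$. Since $-I\in\mathcal G$, the joint distribution of the unitaries does not change. Hence $m$ has the same distribution as
\begin{align}
    m':=\sum_{p,q}s_ps_q\,w_pw_q\tr(W_p\rho_0W_q^\dagger O),
\end{align}
where $s_p:=s^l_{p_l}\cdots s^1_{p_1}$. If $p_j\neq q_j$ for some $j$, the sign $s^j_{p_j}$ occurs exactly once in $s_ps_q$. Thus $E[s_ps_q]=\delta_{pq}$, and averaging $m'$ over the signs alone leaves the terms with $p=q$. The first term of Eq.~\eqref{eq:total}, with $Y$ the family $(U_i^j)$, gives
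\begin{align}\label{eq:signs}
    \var[m]=\var[m']\geq\var\Big[\sum_p w_p^2f(W_p)\Big].
\end{align}

\subsection{Pairwise Independence}
Fix a path $p$ and a layer $j$, and condition on all the unitaries except $U^j_{p_j}$. Then $W_p=gU^j_{p_j}h$ for fixed $g,h\in\mathcal G$, and this is Haar distributed whatever $g$ and $h$ are. So $W_p$ is Haar distributed, and is independent of the family on which we conditioned. For any $q\neq p$ we can choose $j$ with $q_j\neq p_j$, and then $W_q$ is a function of that family.

The $W_p$ are therefore pairwise independent Haar-random unitaries, and the variances in Eq.~\eqref{eq:signs} add:
\begin{align}\label{eq:add}
    \var\Big[\sum_p w_p^2f(W_p)\Big]=\var[f(U)]\sum_pw_p^4.
\end{align}
Here $\sum_pw_p^4=\prod_j\sum_i(a_i^j)^4$. By the second term of Eq.~\eqref{eq:total}, with $Y$ the coefficients, we may average the resulting bound over the coefficients.

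\begin{resultbox}[result:stack]{From one unitary to the stack}
Let $\mathcal G$ be a compact unitary group containing $-I$. For every initial state, Hermitian observable and coefficient distribution,
\begin{equation*}
    \var[m]\geq E\Bigg[\prod_{j=1}^l\sum_{i=1}^k(a_i^j)^4\Bigg]\var[f(U)].
\end{equation*}
\end{resultbox}

\section{Free Fermions}\label{sec:fermionic}
The Majorana operators on $n$ qubits are
\begin{align}
    c_{2r-1}:=Z_1\cdots Z_{r-1}X_r,\quad
    c_{2r}:=Z_1\cdots Z_{r-1}Y_r,
\end{align}
for $1\leq r\leq n$. A \emph{traceless quadratic observable} is an operator
\begin{align}\label{eq:observable}
    O=\sum_{\mu<\nu}o_{\mu\nu}\,(-ic_\mu c_\nu),\qquad o_{\mu\nu}\in\mathbb R.
\end{align}
The unitaries $e^{-iH}$ with $H$ of this form make up $\operatorname{Spin}(2n)$. The FF-S-LCU draws its unitaries from $\mathcal G_{\mathrm{FF}}:=U(1)\times\operatorname{Spin}(2n)$, whose first factor acts as a global phase and so supplies $-I$. Each $U\in\mathcal G_{\mathrm{FF}}$ rotates the Majorana operators,
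\begin{align}\label{eq:rotation}
    U^\dagger c_\mu U=\sum_\nu R_{\mu\nu}c_\nu .
\end{align}
The map $U\mapsto R$ ignores the phase and is the usual double cover on $\operatorname{Spin}(2n)$. Being a continuous homomorphism onto $SO(2n)$, it sends Haar measure to Haar measure.

\subsection{A Single Gaussian Unitary}
Result~\ref{result:stack} depends on the group through one number.

\begin{restatable}{lemma}{lemsingle}\label{lem:single}
Let $n\geq3$ and $\rho_0=\ketbra{0}{0}^{\otimes n}$, and let $O$ be a traceless quadratic observable with $\tr(O^2)=d$. For $U\sim\mathrm{Haar}(\mathcal G_{\mathrm{FF}})$, we have $\var[f(U)]=1/(2n-1)$.
\end{restatable}

This value is known~\cite{diaz2023,ragone2024}. Appendix~\ref{app:single} proves it directly, by permuting the Majorana operators and changing their signs. Signed permutations are an established way of handling low moments of these unitaries; see Ref.~\cite{wan2023}.

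\subsection{FF-S-LCU Variance Bound}
We can now prove the main theorem of Ref.~\cite{khatri2026}.

\begin{theorem}[Khatri, Zohren and Matos]\label{thm:bound}
Let $n\geq3$ and $\rho_0=\ketbra{0}{0}^{\otimes n}$, and let $O$ be a traceless quadratic observable with $\tr(O^2)=d$. Draw the $kl$ unitaries from $\mathrm{Haar}(\mathcal G_{\mathrm{FF}})$ and the $l$ coefficient vectors from $\mathrm{Dir}(1,\dots,1)$, all independently. Then
\begin{align*}
    \var[m]&\geq\frac{1}{2n-1}\left(\frac{24}{(k+1)(k+2)(k+3)}\right)^{\!l}\\
    &\geq\frac{1}{2n\,k^{3l}}.
\end{align*}
\end{theorem}

\begin{proof}
The layers are independent, so the prefactor in Result~\ref{result:stack} is $(E[\sum_ia_i^4])^l$ with $\mathbf a\sim\mathrm{Dir}(1,\dots,1)$. Inserting this moment from Appendix~\ref{app:dirichlet} and the variance from Lemma~\ref{lem:single} gives the first inequality. The second holds because $(k+1)(k+2)(k+3)\leq 2k\cdot3k\cdot4k$.
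\end{proof}

\section{Discussion: Hypotheses and Scope}\label{sec:discussion}
A factorised bound like Result~\ref{result:stack} appears as Theorem~2 of Ref.~\cite{khatri2026}. That theorem concerns $\mathcal G_{\mathrm{FF}}$ with Dirichlet coefficients. It assumes that $\tr(O)=\tr(Z^{\otimes n}O)=0$, and that two vectors of overlaps formed from $O$ and $\rho_0$ have non-negative entries. The argument above needs none of these assumptions.

The Dirichlet distribution affects only the constant per layer. Convexity gives $\sum_i(a_i^j)^4\geq k^{-3}$, so
\begin{align}
    \var[m]\geq k^{-3l}\var[f(U)]
\end{align}
for any coefficients independent of the unitaries, including deterministic ones and ones correlated between layers. For $l=1$ and $E[f(U)]=0$, this is the bound of Ref.~\cite[Theorem~1]{khatri2025} with identical groups.

The condition $n\geq3$ cannot be relaxed to $n\geq2$. On two qubits, $O=(Z_1-Z_2)/\sqrt2$ satisfies the other hypotheses but vanishes on the even-parity subspace. That subspace contains $A|00\rangle$, so $m=0$ identically.

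Since Eq.~\eqref{eq:signs} discards the interference, our proof does not recover the exact second-moment expression that Ref.~\cite{khatri2026} also derives. Like the original theorem, it concerns the unnormalised loss at a random initialisation. It says nothing about the cost of classical simulation.

\section{Conclusion}
The variance of an S-LCU loss is at least that of its interference-free part, which is a sum of pairwise independent terms. This accounts for each factor in Theorem~\ref{thm:bound}: there are $k^l$ paths, each enters with weight $E[a_i^4]^l$, and each has the variance $1/(2n-1)$ of one fermionic Gaussian unitary. To obtain the corresponding bound for another compact group containing $-I$, only the last factor has to be recomputed.

\onecolumngrid
\appendix

\section{Variance for a Single Gaussian Unitary}\label{app:single}
\lemsingle*
\begin{proof}
Up to sign, the operators $-ic_\mu c_\nu$ with $\mu<\nu$ are distinct Pauli strings, so $\sum_{\mu<\nu}o_{\mu\nu}^2=\tr(O^2)/d=1$. Among them, $-ic_{2r-1}c_{2r}=Z_r$ has expectation $1$ in $\rho_0$. All the others flip a qubit and have expectation $0$. Thus $\tr(-i\rho_0c_\mu c_\nu)=J_{\mu\nu}-i\delta_{\mu\nu}$ for all $\mu,\nu$, where $J$ is the direct sum of $n$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. By Eqs.~\eqref{eq:observable} and~\eqref{eq:rotation} and the orthogonality of $R$,
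\begin{align}\label{eq:gamma}
    f(U)=\sum_{\mu<\nu}o_{\mu\nu}\Gamma_{\mu\nu},\qquad
    \Gamma:=RJR^T,\qquad
    \sum_{\mu<\nu}\Gamma_{\mu\nu}^2=\tfrac12\tr(JJ^T)=n.
\end{align}
Since $R$ is Haar distributed, the antisymmetric matrix $\Gamma$ has the same distribution as $Q\Gamma Q^T$ for every $Q\in SO(2n)$. We write $\Gamma_e$ for the entry indexed by a pair $e=\{\mu<\nu\}$, and make two choices of $Q$.

First let $Q$ be an even permutation matrix. Even permutations can carry any pair to any other, so the $n(2n-1)$ entries $\Gamma_e$ all have the same second moment. Their squares sum to $n$, so $E[\Gamma_e^2]=1/(2n-1)$.

Next, given pairs $e\neq e'$, choose one index in $e\setminus e'$ and one outside $e\cup e'$. The latter exists because $2n>4$. Let $Q$ be diagonal, with $-1$ at these two indices and $1$ elsewhere. It negates $\Gamma_e$ and fixes $\Gamma_{e'}$, so $E[\Gamma_e]=0$ and $E[\Gamma_e\Gamma_{e'}]=0$.

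Equation~\eqref{eq:gamma} now gives $\var[f(U)]=\sum_e o_e^2\,E[\Gamma_e^2]=1/(2n-1)$.
\end{proof}

\section{The Dirichlet Fourth Moment}\label{app:dirichlet}
The distribution $\mathrm{Dir}(1,\dots,1)$ is uniform on the simplex. For $k\geq2$, each coordinate has density $(k-1)(1-t)^{k-2}$ on $[0,1]$, and the beta integral gives
\begin{align}
    E\Big[\sum_{i=1}^ka_i^4\Big]
    =k(k-1)\int_0^1t^4(1-t)^{k-2}\,dt
    =\frac{4!\,k!}{(k+3)!}
    =\frac{24}{(k+1)(k+2)(k+3)}.
\end{align}
For $k=1$, the first and last expressions both equal $1$.

\end{document}
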